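# NEARLY OPTIMAL STRATEGIES FOR PARALLEL SEARCH

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker searches for the best of $n$ independent projects and may run $m$ of them at a time, without preemption. Each project has a cost, an uncertain yield time and an uncertain reward. She stops when she wishes and collects one discounted reward. We give a polynomial-time approximation scheme for this problem, for arbitrary $m$. The distributions are assumed finite, and within each project the reward and the yield time are assumed independent or negatively dependent. No ordering among the projects is required. For each fixed $\varepsilon>0$, the computed strategy earns, net of costs, at least $1-\varepsilon$ times the expected reward of any adaptive strategy, less that strategy's expected cost. Without costs, this is $1-\varepsilon$ of the optimum. The degree of the polynomial grows very rapidly with $1/\varepsilon$.

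## 1.0 Introduction

Consider a firm that needs one new technology and has many candidates. It can develop $m$ candidates at once, and it knows in advance neither how long a development will take nor what the result will be worth. Whenever a line falls free, the firm must decide what to start next, if anything. At every moment it must also decide whether to adopt the best result in hand and abandon the work in progress.

For $m=1$, Weitzman [1979] solved this problem by a reservation price rule. For $m>1$, the state of the dynamic program comprises the set of untried projects and the identity and age of every project in progress, so its size is exponential. Vishwanath [1987] studied the parallel model in which all rewards are collected, and closed by proposing the stopping problem above. Her sequel [1992] gives conditions under which a predetermined order solves it. These results require the projects to be stochastically ordered.

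This paper shows that such orderings are not needed to come arbitrarily close to the optimum in polynomial time. We keep only a weak form of one of Vishwanath's conditions, which concerns each project separately: a slow result should not tend to be a better one. The strategy starts projects in batches, following a decision tree whose size depends only on the accuracy required. The guarantee holds against all adaptive strategies in continuous time.

Other work on parallel search treats synchronized samples. Morgan and Manning [1985] let the searcher choose a sample size in each period, and Chade and Smith [2006] solve a one-period selection problem. Dughmi, Kalayci, Livanos and Prasad [2026] study undiscounted search in batches with a setup cost, and obtain constant-factor guarantees under reduced costs. Amanatidis et al. [2024] obtain constant factors for a single searcher with processing times. Approximation schemes are known for several problems in which each result is seen before the next choice is made (Bhalgat, Goel and Khanna [2011], Li and Yuan [2013], Fu, Li and Xu [2018], Segev and Singla [2021]). We know of no earlier scheme for the present problem, even for two lines and deterministic yield times.

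We borrow from those schemes the plan of finding a small decision tree and filling it by dynamic programming. The new difficulty is that decisions are taken while arbitrarily many results are pending, and the mere passage of time is informative about them. We show that all of this can be summarized by a bounded number of products with one factor per project. By independence, such products are preserved under conditional expectation.[1]

Section 2 states the model and the theorem. Section 3 applies the theorem to the case in which all rewards are collected. Section 4 gives two examples, section 5 contains the proof, and section 6 concludes.

## 2.0 The Model and the Main Result

There are $n$ projects and $m\le n$ lines. Project $i$ costs $c_i\ge0$, paid at its start time $S_i$. It occupies a line for a time $X_i>0$ and then reveals a reward $Z_i\ge0$. The pairs $(X_i,Z_i)$ are independent across projects, and each has a given finite distribution. A project can be started at most once and cannot be interrupted. Lines may be left idle.

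At a time $T$ of her choice the decision maker stops, abandons the projects in progress, and takes the reward of one completed project $I$, or nothing. A strategy $\pi$ may randomize and may use everything observed so far. With discount rate $\rho>0$, its expected reward, cost and net value are

$$R(\pi)=E[e^{-\rho T}Z_I],\qquad C(\pi)=E\sum_{i\text{ started}}e^{-\rho S_i}c_i,\qquad U(\pi)=R(\pi)-C(\pi).$$

We make one assumption on the distributions, the negative quadrant dependence of Lehmann [1966].

**(D)** For all $i,x,z$: $\;\Pr(X_i\le x,\ Z_i>z)\ge\Pr(X_i\le x)\Pr(Z_i>z)$.

**Proposition 1:** Condition (D) holds if the distribution of $Z_i$ given $X_i=x$ is stochastically nonincreasing in $x$, which is condition (B.1)(a) of Vishwanath [1987]. In particular, it holds if $X_i$ is deterministic or independent of $Z_i$.

*Proof:* Both $1\{X_i\le x\}$ and $\Pr(Z_i>z\mid X_i)$ are nonincreasing functions of $X_i$, so their covariance is nonnegative. ∎

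**Theorem:** For every $\varepsilon>0$ there is a polynomial-time algorithm[2] which, given any instance satisfying (D), computes a randomized strategy $\hat\pi$ such that

$$U(\hat\pi)\ \ge\ (1-\varepsilon)R(\pi)-C(\pi)\qquad\text{for every strategy }\pi. \tag{1}$$

The polynomial does not depend on $m$ or $\rho$, and $\hat\pi$ can be executed with polynomial computation.

Without costs, $\hat\pi$ attains $1-\varepsilon$ of the optimum. More generally, if an optimal strategy keeps a fraction $\alpha$ of its expected reward after costs, then $\hat\pi$ attains $1-\varepsilon/\alpha$ of the optimal net value. The proof is given in section 5.

## 3.0 Case of Cumulative Rewards

In the original problem of Vishwanath [1987] there are no costs, all projects are carried out, and all rewards are collected. Take the objective $E\sum_i e^{-\rho(S_i+X_i)}u(Z_i)$ with $u\ge0$, and let all lines be available at time zero. For deterministic times, Agnetis and Lidbetter [2020] show, in the language of unreliable jobs, that the index order attains about $0.8531$ of the optimum.

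**Corollary:** For arbitrary finite joint distributions and each fixed $\varepsilon>0$, a strategy attaining $1-\varepsilon$ of the optimal cumulative value can be computed in polynomial time.

*Proof:* The objective equals $E\sum_i e^{-\rho S_i}\bar u_i$, where $\bar u_i=E[e^{-\rho X_i}u(Z_i)]$. Replace each reward by a lottery, independent of $X_i$, which pays $\bar u_i/(pEe^{-\rho X_i})$ with probability $p=\varepsilon/n$ and zero otherwise. Condition (D) now holds.

Following a cumulative strategy and stopping at the first prize earns at least $1-\varepsilon$ times its cumulative value. Conversely, run a stopping strategy on privately drawn lotteries and append the unused projects. The cumulative value is then at least the stopping value. Apply the theorem and rescale $\varepsilon$. ∎

## 4.0 Examples

The first example explains the form of (1). With costs, no constant fraction of the optimal net value can be guaranteed efficiently.[3]

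**Example 1:** Take a graph with $m\ge2$ vertices, none isolated, and independence number $\alpha$. Number its edges $e=1,2,\ldots$, and let $D=m^4$ and $\rho=\ln2$. Vertex $i$ is a project with $X_i=1$. For each edge $e$ at $i$, its reward is $D^{4e+1}$ with probability $D^{-2e}$; otherwise the reward is zero. Let $c_i=EZ_i/2-1$.

Nonadjacent vertices have $E\min(Z_i,Z_j)\le m^2/D$. So starting a largest independent set at time zero yields at least $\alpha-1/2$.

For any strategy, $U$ equals $E\sum2^{-S_i}$ less the expected present value of the uncollected rewards of started projects. Suppose $j$ is started while a neighbor $i$ is in progress. With probability $D^{-4e}$ both draw the prize of their common edge $e$, and one prize is wasted. The edges on which this happens are disjoint, so each such start adds at least $2^{-S_j}D/2$ to the expected waste. Hence $U\le E\sum2^{-S_i}$, summed only over projects started with no neighbor in progress. Those started in $[k,k+1)$ form an independent set, so $U\le2\alpha$.

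Repeated runs of a strategy with $U\ge1$ therefore exhibit an independent set of size at least $U/4$. For every $\eta>0$, approximating $\alpha$ within $m^{1-\eta}$ is NP-hard (Zuckerman [2007]). So no efficient algorithm guarantees the fraction $m^{\eta-1}$ of the optimal net value, unless NP $\subseteq$ BPP.

The second example shows that ordering the yield times by risk does not give an optimal order, even with cumulative rewards.

**Example 2:** Two lines become available at times $0$ and $1/2$, as Vishwanath's model allows. Four projects have unit rewards. The time $X_1$ is $1/2$ with probability $3/4$ and $5/2$ otherwise, while $X_2=X_3=X_4=1$. The expected sum of completion times is $7$ under the order $(1,2,3,4)$ and $27/4$ under $(2,1,3,4)$. For small $\rho$ the second order is better, although $X_1$ is a mean preserving spread of the other times. Thus the theorem of Vishwanath [1987] fails under her alternative condition (B.3)′. We make no use of that theorem.

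## 5.0 Proof of the Theorem

Lemmas 1–3 pass to a model with a bounded number of rounds. Lemmas 4–8 solve that model approximately. Lemma 9 carries the solution back to continuous time.

We take $\rho=1$ and $\varepsilon$ small. The notation $O(\cdot)$ hides absolute constants, and *bounded* means at most a computable function of $\varepsilon$. To *simulate* a project is to draw its outcome privately and act as though it had been started. This uses no line, costs nothing and yields nothing. We regard every outcome as drawn, though not seen, when its project is started. Put

$$L=\ln(1/\varepsilon),\quad B=30\varepsilon^{-5},\quad M=2B^2,\quad Y_i=e^{-X_i}Z_i,\quad h_i=E[Y_i;\,Y_i>M].$$

Sums over $i$ run over the projects started. The reward collected is at most $M+\sum Y_i1\{Y_i>M\}$. This has expectation $O(M)$ whenever $\sum h_i=O(B)$ on every history.

### 5.1 A benchmark with a budget

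**Lemma 1:** Suppose $\sum h_i\le B$ always. Attach to each project a number $D_i$, determined once its outcome is drawn. Suppose that, given any history, the expected largest absolute partial sum of the subsequent $D_i$ is at most $d$. Then

$$E\sum_iY_i1\{Y_i>M\}\Big|\sum_{j\ne i}D_j\Big|\le2Bd.$$

The hypothesis on the $D_i$ holds if they are nonnegative and their conditional means always sum to at most $d$. By Doob's inequality, it also holds if their conditional means vanish and their conditional variances always sum to at most $d^2/4$.

*Proof:* Split the inner sum at $i$. The earlier part is fixed when $i$ is started, so $Y_i1\{Y_i>M\}$ may be replaced by $h_i$, giving at most $Bd$. The later part has conditional expected absolute value at most $d$, giving another $Bd$. ∎

We also use this lemma with $O(B)$ in place of $B$.

Let $J=(1-\varepsilon)R-C$, and let $J^*$ be its supremum. A project with $(1-\varepsilon)EY_i\le c_i$ may be simulated without lowering $J$, so we discard it. If none remains, stopping at once satisfies (1).

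Otherwise $J^*$ lies between $\max_i[(1-\varepsilon)EY_i-c_i]$ and $n$ times that number. By trying $O(\log n)$ units of money, we may assume $1\le J^*\le2$. If some $EY_i\ge2/\varepsilon$, that project alone gives $U\ge\varepsilon EY_i\ge J^*$. So assume $c_i,h_i<2/\varepsilon$ for all $i$.

**Lemma 2:** Some strategy $\pi_0$ starts nothing after time $L$, always satisfies $\sum(c_i+h_i)\le B$, and has $U(\pi_0)\ge J^*-O(\varepsilon)$.

*Proof:* Follow a strategy with $J\ge J^*-\varepsilon$, but simulate all further projects once time passes $L$, or $\sum c_i$ reaches $3\varepsilon^{-3}$, or $\sum h_i$ reaches $20\varepsilon^{-5}$. Call this $\pi_0$, and let $P_c,P_h$ be the probabilities of the last two events.

Given the earlier outcomes, the omitted part is itself a strategy. A cut at time $t$ therefore loses at most $e^{-t}J^*$. Hence

$$J(\pi_0)\ge-\varepsilon,\qquad J(\pi_0)\ge J^*-3\varepsilon-2P_c-2P_h.$$

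If $P_c>\varepsilon$, then $C(\pi_0)\ge3/\varepsilon$, and $U=J+\varepsilon R\ge2$, which suffices.

It remains to bound $P_h$. Start projects as $\pi_0$ does, but stop only on an outcome with $Y_i>M$. Lemma 1 with $D_i=1\{Y_i>M\}$ shows that the reward is at least $\varepsilon(20\varepsilon^{-5}P_h-1)$. The cost is at most $3\varepsilon^{-3}+2/\varepsilon$. Since $J^*\le2$, we get $P_h\le\varepsilon$. ∎

### 5.2 The round model

**Scales.** We use constants $\zeta\gg\Delta\gg\tau$. Here $\zeta$ is sufficiently small in terms of $\varepsilon$, $\Delta$ in terms of $\zeta$, and $\tau$ in terms of $\Delta$. None of the quantities against which $\tau$ must be small will depend on $\tau$. We can therefore fix a sequence $\theta_1>\theta_2>\cdots$ with $\lceil\zeta^{-4}\rceil$ consecutive pairs, each admissible as $(\Delta,\tau)$. The algorithm tries all the pairs.

Let $\theta$ be the last term. If $m<1/\theta$, replace $\zeta$ by $\theta^2$ and rebuild the sequence. All constants remain bounded, and one of two cases holds:

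$$\textit{many lines: } m\ge1/\tau,\qquad\qquad\textit{few lines: } m\le\zeta^{-1/2}.$$

An outcome is *short* if $X\le\tau$, *medium* if $\tau<X\le\Delta$, and *long* if $X>\Delta$. Let $a_i$ be the least $x$ with $\Pr(X_i\le x)\ge\Delta$.

A project is *early* if $a_i\le1/\Delta$, and *late* if $\Pr(X_i\le1/\tau)<\tau$. It is *regular* if it is early or late and $\Pr(\text{medium})\le\zeta^2$. Only regular projects enter the round model. Define $\mu_i$ and the *size* $s_i$ by

$$\mu_i=E[\min(X_i,\Delta);\,X_i>\tau],\qquad s_i=\frac{c_i+h_i}{B}+\frac{\zeta E\min(X_i,1)}{m}+\frac{\mu_i}{\zeta m}.$$

A project is *fast* if $\Pr(X_i>\tau)\le\zeta$, and *slow* otherwise. In the round model, outcomes follow the *reported distribution*:

- For a fast project, the reward is set to zero unless the outcome is short.
- For a slow project, a medium outcome is replaced by a fresh draw from its long outcomes. This multiplies probabilities by at most $1/(1-\zeta)$.

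**Rounds.** Let $\delta=\zeta^2\Delta$ and $Q=\lceil\Delta^{-2}/\delta\rceil$. Let $H$ be an integer in $[Q,2Q)$; the algorithm tries them all. Put $t_w=(H+(w-1)Q)\delta$ for $w\ge1$, so that $1/\Delta<t_1<1/\tau$.

Each round $k=0,\dots,H-1$ consists of a bounded number of *phases*, in which projects are started at cost $e^{-k\delta}c_i$. An outcome that is not long is revealed at once. A long outcome is seen at once to be long. It is *outstanding* until the beginning of round $k+\lceil X/\delta\rceil+1$, when it is revealed.

After any round $k$ the decision maker may stop and take $e^{-k\delta}$ times a revealed reward. After round $H-1$ she may instead take the amount $\Psi(A)$ defined below, where $A$ records the projects started and their phases.

Let $\nu$ be the number of outstanding projects, and $\nu_k$ its value at the end of round $k$. Let $W_k$ be the total duration of the short outcomes started in round $k$. The *strain* is the least $\sigma\ge0$ such that

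(i) $\nu\le m-1+\sigma\zeta m$ at the start of each nonempty phase, and $\nu\le m+\sigma\zeta m$ at its end;

(ii) $\sum_k[W_k-\delta(m-\nu_k)^+]^+\le\sigma\zeta m$.

Let $\chi_a(\sigma)$ equal 1 on $[0,a]$ and fall linearly to 0 at $a+1$. There are two versions of the model. Costs are paid in full in both.

- In the *sequential model*, the projects of a phase are chosen adaptively, one at a time. With few lines, a long outcome ends the phase. There are $\lceil\zeta^{-1/2}\rceil+1$ phases per round. The total size is at most 3, and the amount taken is multiplied by $\chi_1(\sigma)$.
- In the *batch model*, each phase starts a set of projects at once. The set is a single project or has size at most $\Delta\zeta$. There are $K$ phases per round, with $K$ given by Lemma 6. The total size is at most 4, and the multiplier is $\chi_3(\sigma)$.

**The closing game.** *Window* $w$ consists of the rounds $k$ with $t_w\le k\delta<t_{w+1}$. Each late project of $A$ is given a *nominal* start round, between its actual round and $H-1$.

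In window $w$, each such project with $a_i>t_w$ has a *copy*, drawn independently from its reported distribution conditioned on $X>t_w$. The copy is revealed $\lceil X/\delta\rceil+1$ rounds after the nominal start, provided that round lies in the window. The decision maker may stop in any round $k$ and take $e^{-k\delta}$ times a reward revealed in the current window. We let $\Psi(A)$ be the optimal expected payoff, maximized over the nominal rounds.

Adding a project, or starting one earlier, cannot lower $\Psi$. Let $V$ be the present value of a copy when it is revealed, and zero if it is not revealed. Then $V\le Y$, and $V>0$ requires $t_w<X\le t_{w+1}$. Thus, when the total size is at most 5,

$$\sum_{\text{copies}}E[V;\,V>M]=O(B),\qquad\Psi(A)=O(M). \tag{2}$$

**Lemma 3:** For some pair $(\Delta,\tau)$ and some $H$, the sequential model has value at least $J^*-O(\varepsilon)$.

*Proof:* We modify $\pi_0$ in several steps and then reproduce it in the model.

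*Choice of scale.* A project is irregular for at most $\zeta^{-2}+1$ pairs, and an outcome is medium for at most one. Summed over the pairs, $\min(X,\Delta)1\{X>\tau\}$ is at most $3\min(X,1)$. Also, $\pi_0$ always has $\sum\min(X_i,1)\le m(L+1)$.

By averaging, there is a pair for which irregular projects and medium outcomes contribute at most $\varepsilon$ to $R(\pi_0)$, and $E\sum\mu_i\le\zeta^2m$. Fix this pair, simulate the irregular projects, and forgo the medium rewards.

The last two terms of $s_i$ now have expected total at most $\zeta(L+2)$. Simulating everything from the first project that would take the total size above 3 therefore loses $O(\zeta LM)$.

*Fast projects.* By (D), a fast project has $\Pr(X>\tau,Z>z)\le\zeta\Pr(Z>z)$. Consider the first fast project started that has $Z>z$. The probability that it is not short is at most $\zeta$ times the probability that it exists.

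Whenever the selected project is fast, wait a further time $\tau$ and select the best short reward instead. Integrating over $z$, the loss is at most $O(\tau M)+\zeta E\max Z_i$, with the maximum over the fast projects started. This is $O(\zeta M)$, because (D) gives

$$E[Z_i;Z_i>2M]\le2E[Z_i;Z_i>2M,\ X_i\le\tau]\le4h_i.$$

*Tails.* Let $G=\ln(M/(\varepsilon\Delta))$. By (D) at $x=a_i$,

$$E[Y_i;\,Y_i>\varepsilon,\,X_i>a_i+G]\le e^{-a_i-G}E[Z_i;\,Z_i>\varepsilon e^{a_i+G}]\le e^{-G}h_i/\Delta.$$

So outcomes with $X_i>a_i+G$ contribute at most $2\varepsilon$. Rewards taken more than $G$ after completion contribute $O(e^{-G}M)$. Forgo both.

In the remaining cases, the interval $[\min(a_I,X_I),\,T+1]$ has length at most $2G+L+1$. For uniformly random $H$, it contains some $t_w$ with probability $O((G+L)\Delta^2)$. Fix an $H$ for which this event contributes at most $\varepsilon$, and forgo that contribution too. Now either $T+1<t_1$, or for some $w$

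$$t_w<\min(a_I,X_I),\qquad T+1<t_{w+1}. \tag{3}$$

In case (3), project $I$ is not early. It is therefore late, and has a copy in window $w$.

*Passage to rounds.* The true distribution of a slow project is a mixture of its reported distribution, with weight $1-\zeta$, and some other distribution. Start the project with probability $1-\zeta$, and otherwise simulate from the other distribution. Given a non-medium outcome, the project was really started with probability at least $1-\zeta$, so the loss is $O(\zeta M)$. The erased rewards of fast projects are drawn privately.

Put $\lambda=1+2\zeta^2$, and move a start at time $S$ to round $\lfloor\lambda S/\delta\rfloor$. If the outcome is long and is outstanding in round $k$, then

$$(k+1)\delta<\lambda S+X+2\delta\le\lambda(S+X).$$

Thus it occupies a line of the benchmark until after time $(k+1)\delta/\lambda$. Conversely, every completion before that time has been revealed by round $k$. So the benchmark's starts can be reproduced, and (i) holds with $\sigma=0$.

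Each line not held by a long project from an earlier round contributes at most $\delta/\lambda+\tau\le\delta$ to $W_k$. The sum in (ii) is therefore at most $\delta$ times the number of long outcomes. This is at most $\delta m(L/\Delta+1)\le\zeta m$, so $\sigma\le1$.

At the end of round $k$, the benchmark's history is known up to time $(k+1)\delta-\zeta$. We stop in round $\lceil(T+\zeta)/\delta\rceil$. The changes in discounting lose $O(\zeta M)$.

If that round is $H$ or later, use the closing game with the actual start rounds. For each unrevealed project, draw privately whether $X\le t_1$, and its outcome if so. For a project with $X>t_w$, let its copy in window $w$, if it has one, decide whether $X\le t_{w+1}$, and its outcome if so. Draw everything else privately. This reproduces the benchmark and collects every reward of type (3). Their conditional expectation is therefore at most $\Psi(A)$. ∎

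### 5.3 Solving the round model

Given $M'>M$, put $\omega=\max(1,Y/M')$. To *cap* a distribution, multiply the probability of each outcome by $\omega$, normalize, and divide its reward by $\omega$. Outcomes keep their labels, so the same rule can be used before and after capping. The function $\Psi$ is left unchanged.

**Lemma 4:** Capping changes the expected payoff of any rule by $O(MB/M')$. This holds in either round model with total size at most 5, and in one window with a terminal payoff of $O(M)$.

*Proof:* The normalizing constants of the projects started have product $1+O(B/M')$. Consider the event that no project other than the selected one has $\omega>1$. On this event, the likelihood ratio and the change of reward cancel, up to that product.

The complementary event contributes $O(MB/M')$ under either distribution, by Lemma 1 with $D_i=1\{\omega_i>1\}$. The costs are $O(B)$, and the two laws of the history are within $O(B/M')$ in total variation. ∎

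In Lemmas 5, 6 and 8 we cap with $M'=MB/\varepsilon$, so all payoffs are bounded.

A *statistic* is a product $\prod_i\varphi_i$ with factors in $[0,1]$. The factor $\varphi_i$ depends only on the phase in which project $i$ was started and on what has been seen of it. It equals 1 if $i$ has not been started.

**Lemma 5:** Fix $\gamma>0$ depending only on $\varepsilon$. For each stage of either model, one can compute in polynomial time a bounded vector $u=(u_1,\dots,u_d)$ of statistics with the following property. The optimal expected payoff from that stage is within $\gamma$ of a function $f_A(u)$, and the functions $f_A$ are bounded and Lipschitz on $[0,1]^d$, uniformly in $A$.

*Proof:* Use backward induction, allowing a small share of $\gamma$ at each stage.

At termination, the costs and $\Psi(A)$ depend only on $A$. The multiplier $\chi$ is a Lipschitz function of the statistics $e^{-\nu/m}$ at the phase boundaries and $e^{-W_k/m}$. Indeed, it vanishes once any $\nu/m$ or $W_k/m$ exceeds 2. Rounded to a grid, the best revealed present value is a linear function of the indicators that no revealed present value exceeds a grid level. These indicators are statistics.

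At a stopping decision, take the larger of the two functions.

During a phase, $u$ is multiplied coordinatewise by the product $r$ of the factors of the new projects, and $A$ becomes $A'$. Unstarted projects are independent of the past. So the function before the phase is

$$\sup Ef_{A'}(u\circ r), \tag{4}$$

where the supremum is over the permitted ways of conducting the phase. This has the same bound and Lipschitz constant.

At the beginning of a round, outcomes are revealed. Approximate $f_A$ uniformly by its Bernstein polynomial. The degree and the coefficients are bounded uniformly in $A$. Every monomial in statistics is a statistic. Given the history, the outstanding projects are independent, so the conditional expectation of a monomial is again a product with one factor per project. Take these conditional expectations as the statistics of the preceding stage. The preceding function is linear in them. ∎

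**Lemma 6:** For a bounded $K$, the value of the batch model is at least that of the sequential model less $O(\varepsilon)$.

*Proof:* We first find a nearly optimal sequential rule that follows only a bounded number of fixed lists. By Lemma 5, it suffices to solve (4) in each phase to a small error.

Give each coordinate $N$ tokens. When a project is started, each remaining token of that coordinate survives independently, with probability equal to the project's factor $\varphi$. Let $\hat r$ be the surviving fraction. Given the past and $\varphi$, one step satisfies

$$E(\hat r'-r')^2=\varphi^2(\hat r-r)^2+\hat r\varphi(1-\varphi)/N\le(\hat r-r)^2+E(\hat r-\hat r')/N.$$

Summing, $E(\hat r-r)^2\le1/N$ at the end of the phase, however the phase is conducted. For a large bounded $N$, we may therefore replace $r$ by $\hat r$ in (4).

The result is a finite Markov decision problem whose state is $A'$ and the token counts. An optimal rule follows a fixed list until a token is lost or the phase ends. Over all phases, it uses at most a bounded number $K_1$ of lists.

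Now fix a small $\kappa\le\min(\Delta\zeta,1/K_1)$. When this rule requests a project not yet started, start it together with as many of the next unstarted projects on the list as keep the size at most $\kappa$. If its own size exceeds $\kappa$, start it alone. Show each outcome to the rule only when the rule would have seen it.

Call a project *premature* if the list is abandoned before it is requested. Premature projects have total size at most $K_1\kappa$, and all others start in the correct round. Two consecutive batches from one list have size above $\kappa$, so there are at most $K=K_1+\lceil8/\kappa\rceil$ batches.

Starting projects prematurely lowers neither the best revealed reward nor $\Psi$. It adds at most $BK_1\kappa$ to the costs.

Let $D$ be the sum of $1\{\text{long}\}+X1\{\text{short}\}$ over the premature projects. Whether a project is premature is independent of its own outcome. By the definition of size, $ED=O(mK_1\kappa/(\zeta\Delta))$. Choose $\kappa$ so that $D\le\zeta m/(4H)$ except with probability $\varepsilon/M'$.

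On that event the strain rises by at most 1. This is immediate for (ii) and for the ends of phases. With few lines, the sequential rule's count at any request equals its count at the start of its phase. With many lines, its count at a request is at most its count at the end of the phase, and the extra unit is absorbed because $\zeta m\ge2$. Thus $\chi_3=1$ whenever the sequential rule has $\chi_1>0$. ∎

The next lemma expresses $\Psi$ through products. Delete the windows for which $(t_w,t_{w+1}]$ contains no possible yield time; polynomially many remain. A *plan* divides these into $O(M/\varepsilon)$ consecutive segments. Each segment is either one *exact* window or a *run* with a threshold $y=O(M)$ that is a nonnegative multiple of $\varepsilon$. There are polynomially many plans.

**Lemma 7:** Each plan determines a computable function $\psi$, with bounded Lipschitz constant, of a bounded number of products over the projects of $A$. Each factor lies in $[0,1]$ and depends only on the project and its nominal round. For every $A$ of size at most 5:

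a. For every plan and all nominal rounds, a computable rule earns at least $\psi-O(\varepsilon)$ in the closing game. In each window it looks only at the copies of that window.

b. For some plan and some nominal rounds, $\psi\ge\Psi(A)-O(\varepsilon)$.

*Proof:* Define $\psi$ backward through the segments, starting from $v=0$. Clip each value to the range $[0,O(M)]$ given by (2). Let $\gamma$ be $\varepsilon$ divided by the largest possible number of segments.

For an exact window, apply Lemma 4 with a sufficiently large cap. Then apply the recursion of Lemma 5 to this window, with terminal payoff $v$. There are no phases, so the recursion is explicit. It gives a Lipschitz function of $v$ and of boundedly many products, within $\gamma$ of the optimal value. It also gives a rule attaining that value to within $O(\gamma)$.

In a run, stop at the first copy with $V>y$. Let

$$q=\prod\Pr(V\le y),\qquad g=\sum E(V-y-2\varepsilon)^+,$$

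both taken over the copies in the run. With continuation value $v$, this rule earns $v$ if it does not stop, and at least $y$ if it does. It earns a further $V-y$ when exactly one copy exceeds $y$. Its value is thus at least

$$qv+(1-q)y+q\min(g,1). \tag{5}$$

We take (5) as the new value. It is Lipschitz in $v$ and in the products $q$ and $e^{-g}$. Part (a) follows by induction.

For (b), fix optimal nominal rounds, and let $v_w$ be the optimal value from window $w$ on. These values are nonincreasing. Make a window exact if the values before and after it lie in different cells of a grid of mesh $\varepsilon/2$. Group the other windows into maximal runs.

Consider a run with optimal values $v^-$ before it and $v^+$ after it, so that $v^-\le v^++\varepsilon/2$. Choose $y\le v^+<y+\varepsilon$. Let $q'=\prod\Pr(V\le y+2\varepsilon)$. The threshold $y+2\varepsilon$ earns at least $v^++(1-q')\varepsilon+q'g$, and this cannot exceed $v^-$. Hence $q'\ge1/2$ and $g\le\varepsilon$. Moreover,

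$$v^-\le E\max(v^+,\max V)\le qv^++(1-q)(y+2\varepsilon)+g.$$

So if $v\ge v^+-e$, then (5) is at least $v^--qe-3\varepsilon(1-q)$. A run therefore turns an error $e$ into at most $\max(e,3\varepsilon)$, while an exact window adds at most $\gamma$. ∎

A *tree* is a rule for the batch model of the following kind. Before each decision, it draws a Binomial$(N,u_a)$ variable for each statistic $u_a$ of that stage. The draws so far identify a node. Each node prescribes a fixed batch, or a fixed choice between stopping with the best reward and continuing. A leaf that takes $\Psi(A)$ prescribes nominal rounds and a plan. The *score* of the tree is its expected payoff with $\psi$ in place of $\Psi$.

**Lemma 8:** In polynomial time one can compute a tree of bounded size, and its score to within $\varepsilon$, such that the score is at least the value of the batch model less $O(\varepsilon)$. Along every path the total size is at most 5. Every batch of several projects has size at most $2\Delta\zeta$.

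*Proof:* In the proof of Lemma 5, the approximate value of each action is a function of $A$ and $u$, Lipschitz in $u$. Choose the action that would be best if $u$ equaled the binomial draws divided by $N$. For small $\gamma$, and then a large bounded $N$, the total loss is $O(\varepsilon)$. By induction, $A$ depends only on the draws. With Lemma 7(b), this shows that a tree of the required score exists under the original size limits.

Enumerate the stopping choices, the plans, and for each node whether its batch is empty, a single project, or several projects. It remains to give each project an *option*. An option is a set of nodes, no two on one path, together with a nominal round for each relevant leaf. The number of options is bounded.

Along a fixed path, the start phases are deterministic. Given the outcomes, the probability of the path is a polynomial in statistics. Approximate the multiplier $\chi$, and $\chi$ times the best present value, by Bernstein polynomials, and expand. By independence, the expectation of each monomial is a product over the projects, with each factor determined by that project's option.

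The products of Lemma 7 have the same form. So do $e^{-\sum c_i}$, $e^{-\sum s_i}$ and $2^{-\text{number of projects}}$ at each node. Thus the score, to within $\varepsilon$, and the constraints are Lipschitz functions of a bounded vector of such products, on the relevant range.

Assign options one project at a time, keeping one partial assignment in each cell of a grid of mesh $\gamma'/n$. Multiplication by factors in $[0,1]$ does not enlarge errors. So every complete assignment has a retained one whose products are all within $\gamma'$ of its own. The grid has polynomially many cells. For a small $\gamma'$ depending only on $\varepsilon$, the best retained assignment that meets the relaxed size limits has the required score. ∎

### 5.4 Return to continuous time

**Lemma 9:** A tree as in Lemma 8 yields a strategy for the original problem whose net value is at least its score less $O(\varepsilon)$.

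*Proof:* By Lemmas 4 and 7(a), we may evaluate the tree under the uncapped reported distributions, playing the closing game by the rules of its plans.

*The strategy.* With few lines, use $m$ lines. With many, use $m^+=m+\lceil2\sqrt\zeta\,m\rceil$ lines for now. Dispatch each batch in a fixed order as lines become free.

- With many lines, wait until every project of the batch has finished or reached age $\tau$.
- With few lines, wait until each has finished or reached age $\Delta$. If all lines hold projects known to be long, the rest of the batch is *blocked* and is simulated.

Report outcomes to the tree as follows. A short outcome is reported truthfully. Any other outcome of a slow project is reported as long; if it proves medium, a fictitious long outcome replaces it. Any other outcome of a fast project is reported with reward zero. Its reported duration is the true one with few lines, and an independent draw conditioned on $X>\tau$ with many.

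Make every round last at least $\delta$, and rounds $H,H+1,\ldots$ exactly $\delta$. In window $w$, a project's copy is its reported outcome if that has $X>t_w$, and a fictitious draw otherwise. On stopping, take the best real reward available.

The reports have exactly the law of the model. In particular, a copy in window $w$ is independent of the reported outcome censored at $t_w$, which determines everything revealed about the project earlier. The reports are also available in time: at the beginning of round $k$, a project started in round $k'$ has age at least $(k-k'-1)\delta$.

No project of round $k$ starts before time $k\delta$, so the costs do not exceed those of the model. For rewards we need consider only $\sigma<4$, since otherwise the model collects nothing.

*Fictitious outcomes.* Given the reports, a long outcome of a slow project is fictitious with probability at most $\zeta$. This loses $O(\zeta M)$.

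A late project has reported duration at most $t_1$ with probability at most $2\tau$. Copies that are fictitious for this reason lose $O(\tau M)$ per leaf. The number of leaves does not depend on $\tau$, so the total is at most $\varepsilon$.

Given the first $H$ rounds, a copy in window $w$ is fictitious because $t_1<X\le t_w$ with probability at most $3\Delta$. Let $q_w$ be the probability of reaching window $w$, and $p_w$ the conditional probability of stopping there. Both reaching the window and being fictitious are independent of the window's copies. By (2), the loss is at most

$$O(\Delta B)+M\sum_wp_w\min(q_w,3\Delta)=O(M\sqrt\Delta).$$

Here we used $p_w\sqrt{q_w}\le2(\sqrt{q_w}-\sqrt{q_{w+1}})$.

*Blocked projects.* With few lines, $4\zeta m<1$, so by (i) every nonempty phase begins with a free line. A project is therefore blocked only if an earlier member of its batch is long. A batch of several projects has

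$$\sum\Pr(\text{long})\le\sum\mu_i/\Delta\le2\zeta^2m\le2\zeta^{3/2}.$$

Its members are therefore fast, and only their short rewards matter. Consider the first reward above $z$ in all such batches. By independence within each batch, the probability that a long outcome precedes it in its batch is at most $\zeta$ times the probability that it exists. Integrating over $z$, blocking loses $O(\zeta M)$.

*Delay.* With many lines, the true number of outstanding long projects in round $k$ exceeds $\nu_k$ by at most a sum over fast projects. Each term is a true indicator minus a reported one. The terms have conditional mean zero, and their variances total at most $2\sum\mu_i/\Delta\le10\zeta m/\Delta$.

Apply Lemma 1 to this sum for each $k<H$, and use Markov's inequality. Since $m\ge1/\tau$, histories on which some sum exceeds $\zeta m$ contribute $O(MH\sqrt{\tau/\Delta}/\zeta)\le\varepsilon$ to the reward. Disregard them.

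Suppose a batch of round $k$ is waiting for a line, and not all lines hold long projects. In either case, at least $\max(m-\nu_k,\sqrt\zeta\,m)$ lines are then working on short or medium outcomes. The total time spent in this way in round $k$ is at most

$$\delta+\frac{[W_k-\delta(m-\nu_k)^+]^++\text{medium work done in round }k}{\sqrt\zeta\,m}.$$

Let $F=\sum\min(X_i,\Delta)1\{X_i>\tau\}$, using the true outcomes. This bounds the total medium work. All other waiting takes at most $\tau$ per batch, plus at most $F$ in total with few lines. By (ii), the accumulated delay is at most

$$HK\tau+4\sqrt\zeta+2F/(\sqrt\zeta\,m).$$

The conditional means of the terms of $F$ sum to at most $5\zeta m$, and each term is at most $\Delta$. A real reward has model value at most $2Y_I$. By Lemma 1, the delay, together with the length of the last round, loses $O(M\sqrt\zeta)$.

*Removing the extra lines.* With many lines, choose $m$ of the $m^+$ lines uniformly at random in advance, and simulate the projects on the others. This retains the fraction $m/m^+\ge1-3\sqrt\zeta$ of the expected reward and does not raise the cost.

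Each of the losses above is $O(\varepsilon)$ by the choice of scales. ∎

**Proof of the Theorem:** For each unit of money, each pair $(\Delta,\tau)$ and each $H$, compute the tree of Lemma 8. Lemma 9 certifies a lower bound on the net value of the resulting strategy, whether or not these guesses are right. Among these strategies and those using a single project, return the one with the largest certified bound.

For the right guesses, Lemmas 2, 3, 4, 6, 8 and 9 give a bound of at least $J^*-O(\varepsilon)\ge(1-O(\varepsilon))J^*$. Hence $U(\hat\pi)\ge(1-O(\varepsilon))R(\pi)-C(\pi)$ for every $\pi$. Rescaling $\varepsilon$ gives (1).

Executing $\hat\pi$ requires evaluating boundedly many statistics in the first $H$ rounds and in the exact windows, and comparing rewards with thresholds in the runs. This takes polynomial computation. ∎

## 6.0 Conclusions

Parallel search for the best alternative can be solved to any fixed accuracy, in the sense of (1), without any ordering of the projects. Whatever the numbers of projects and lines, a nearly optimal strategy needs only a bounded number of batches and a bounded number of summaries of the work in progress.

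The result concerns what is possible in polynomial time. The constants are far too large for practical use, and finding a simple rule with a strong guarantee remains worthwhile.

Condition (D) enters only in Lemma 3. It ensures that little is lost by ignoring the rare slow outcomes of a fast project, and the outcomes far beyond a project's usual duration. We do not know whether it can be dropped. Preemption, interim signals, and dependence across projects also lie outside the theorem.

## Footnotes

[1] The random placement of the windows in Lemma 3 is the shifting device of Hochbaum and Maass [1985]. The threshold bound (5) follows the argument of Samuel-Cahn [1984].

[2] Time is polynomial in $n$ and the sizes of the supports. We count arithmetic operations, comparisons, rounding, and evaluations of exponentials at unit cost.

[3] Related obstructions are given by Singla [2018], who reduces set packing to maximizing a submodular reward less costs, and by Dughmi et al. [2026] for batches with a setup cost.
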